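# Local Maximizers of SAA-Regularized Multiproduct Pricing under the Pure Characteristics Demand Model

Claude

*Autonomous unpublished manuscript*

**Abstract** In the pure characteristics demand model, the prices of $K$ products can be computed by sampling $N$ consumers and regularizing each consumer's choice with a parameter $\epsilon\to0$. We ask where the local maximizers of the resulting profit lie and how many there are. We assume utilities that are linear in tastes and measured in money, a bounded taste density with compact support, and an open region of nondegenerate prices. Each price vector $p$ in this region has an explicit threshold $\kappa^*(p)$, defined through the forest polytope of the substitution graph. In probability, strict local maximizers accumulate at $p$ if $\lim N\epsilon/\log N<\kappa^*(p)$, and stationary points stay away from $p$ if the limit exceeds $\kappa^*(p)$. For $\epsilon=N^{-\beta}$ with $1/3<\beta<1$, the rescaled local maximizers fill an explicit convex body around every nondegenerate stationary point of the true profit, including saddle points. If $N\epsilon/\log N\to\infty$ and the demand Jacobian is nonsingular, their number, averaged over marginal costs, is asymptotic to $\epsilon^{-K}$ times an explicit spanning-tree constant, however large $N$ is.

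**Keywords** Pure characteristics demand · sample average approximation · regularized linear complementarity problem · spurious local maximizer · forest polytope

**Mathematics Subject Classification** 90C15 · 90C26 · 90C33 · 60F10

## 1 Introduction

In the pure characteristics model of Berry and Pakes [1], consumers differ only in their tastes for observed characteristics. Individual demand is therefore discontinuous in prices. Pang, Su and Lee [11] describe the purchase decision by a linear complementarity problem (LCP), and Chen, Sun and Wets [3] regularize this LCP. Sun, Su and Chen [14] combine the regularization with sample average approximation (SAA) to price several products. They prove that global maximizers converge when first $N\to\infty$ and then $\epsilon\downarrow0$, and they leave stationary points for future work.

The SAA-regularized profit is nonconcave and is maximized by local methods, so its whole set of local maximizers matters. In this paper we determine the location and the size of that set.

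Several earlier results are related. For an estimation problem in the same demand model, Jiang and Chen [9] study limits of block coordinatewise stationary points as $\epsilon\downarrow0$ with the discretization fixed. Xu and Zhang [17] analyze stationary points of smoothed SAA problems with Lipschitz integrands, which excludes the pricing problem. Tian and Royset [15] construct Lipschitz examples in which SAA local minimizers converge to nonstationary points. Wang, Díaz and Jiang [16] show that a benign nonsmooth population landscape need not survive sampling. Peña-Ordieres, Luedtke and Wächter [12] observe artificial local optima in sampled chance constraints and relate smoothing to kernel estimation.

The derivative of the SAA-regularized profit also contains kernel density estimators, one for each pair of substitutes. The extreme values of a single such estimator are classical: see Erdős and Rényi [6], Stute [13], and Deheuvels and Mason [4]. Mammen [10] studies its number of modes. With several products, however, the estimators are evaluated at linearly dependent price differences, and they cannot all be extreme at once. To our knowledge, neither this interaction nor the resulting set of local maximizers has been described.

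Our contributions, all under Assumption 1 below, are as follows.

- We find the threshold for $N\epsilon/\log N$ at which a given price vector stops being a limit of local maximizers (Theorem 1). In particular, stationary points are consistent if $N\epsilon/\log N\to\infty$. This condition is necessary whenever the true profit has an isolated stationary point (Corollary 1).
- For $\epsilon=N^{-\beta+o(1)}$ with $1/3<\beta\le1$ and $N\epsilon/\log N\to\infty$, we find the exact size and shape of the set of local maximizers near a nondegenerate stationary point (Theorem 2).
- For $N\epsilon/\log N\to\infty$ and a nonsingular demand Jacobian, we count the local maximizers on average over marginal costs (Theorem 3). To leading order, further sampling does not reduce their number.

Section 2 presents the pricing problem and defines the threshold. Section 3 contains the analysis, Section 4 gives examples, and Section 5 concludes.

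## 2 The Multiproduct Pricing Problem

The options $j=0,1,\dots,K+J$ have distinct characteristics $x_j\in\mathbb R^\ell$. Option $0$ is no purchase, with $x_0=0$ and $p_0=0$. The firm sells the products in $\mathcal K=\{1,\dots,K\}$ at prices $p\in\mathbb R^K$ and has marginal costs $c\in\mathbb R^K$. The other prices are fixed. A consumer with taste $\xi$, drawn from a law $\mu$, chooses an option maximizing
$$u_j(\xi,p)=\xi^Tx_j-p_j .$$
If $q(p)\in\mathbb R^K$ is the vector of the firm's market shares, its profit is $f(p)=q(p)^T(p-c)$. The margin of an option is $p_j-c_j$ for $j\in\mathcal K$ and $0$ otherwise.

A positive random price coefficient can be divided out of the utilities without changing $f$. This division does change the regularization, and our results concern the regularization of the normalized utilities.

An *edge* is a pair $e=(j,k)$ with $j\in\mathcal K$ and either $k=0$ or $k>j$. Let $E$ be the set of edges. Merging all options outside $\mathcal K$ into one root gives a multigraph, the *substitution graph*. Let $\mathbf 1_j$ be the $j$th unit vector of $\mathbb R^K$, with $\mathbf 1_j=0$ for $j\notin\mathcal K$. Put
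$$b_e=\mathbf 1_j-\mathbf 1_k,\qquad \Delta_e(p)=b_e^T(p-c),\qquad Z_e(\xi,p)=u_j-u_k .$$
Let $U_e=(0,1)$ if $k=0$ and $U_e=(-1,1)$ otherwise, and let $\tau_e$ be the length of $U_e$. The set of nearly best options is
$$S_t(\xi,p)=\{j: u_j\ge \max\nolimits_i u_i-t\}.$$
When $\mu$ has a density $\pi$, the weight of $e$ is the density of consumers indifferent between its ends:
$$w_e(p)=\frac1{\|x_j-x_k\|_2}\int_{\{\xi:\ j,k\in S_0(\xi,p)\}}\pi\,d\mathcal H^{\ell-1}.$$

**Assumption 1** *The set $D\subset\mathbb R^K$ is open, any price bounds are inactive on it, and:*

1. *$\mu$ has a bounded density $\pi$ that vanishes outside a compact set $\Xi$;*
2. *on $D$, every component of $q$ is positive and every $w_e$ is locally Lipschitz;*
3. *for $p\in D$ and $\xi\in\Xi$, the vectors $x_j$, $j\in S_0(\xi,p)$, are affinely independent.*

For example, suppose that $\Xi$ is a polytope, $\pi$ is Lipschitz on $\Xi$, and the options with fixed prices have no affinely dependent ties among themselves. Then $D$ can be taken to be $\{q>0\}$ with finitely many hyperplanes removed. Assumption 1 is in force from now on, and all sets of tastes are subsets of $\Xi$.

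For an interval $I$, let $V_e(p,I)=\{\xi: Z_e\in I,\ u_k\ge u_i\ \forall i\ne j\}$. By Fubini's theorem,
$$\mu(V_e(p,I))=\int_I w_e(p+t\mathbf 1_j)\,dt. \tag{1}$$
Thus raising the price at one end of $e$ moves consumers to the other end at rate $w_e$. Hence, on $D$,
$$\nabla q=-L,\qquad L=\sum_e w_eb_eb_e^T,\qquad \nabla f=q-\sum_e w_e\Delta_eb_e. \tag{2}$$

For $F\subseteq E$, let $\operatorname{rk}F$ be the rank of $\{b_e:e\in F\}$, which is the size of a largest forest in $F$. For $t\in[0,\infty]^E$, define the weighted fractional arboricity
$$\operatorname{arb}(t)=\max_{\emptyset\ne F\subseteq E}\frac{\sum_{e\in F}t_e}{\operatorname{rk}F}.$$
The set $\{t\ge0:\operatorname{arb}(t)\le1\}$ is Edmonds' forest polytope [5]. Let $H(s)=s\log s-s+1$ for $s\ge0$ and $H(s)=\infty$ for $s<0$. When $w=0$, we read $wH(a/w)$ as $0$ if $a=0$ and as $\infty$ otherwise.

**Definition 1** The *threshold* $\kappa^*(p)\in[0,\infty]$ of $p\in D$ is given by
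$$\frac1{\kappa^*(p)}=\inf_a\ \operatorname{arb}\Big(\big(\tau_ew_e(p)H(a_e/w_e(p))\big)_{e\in E}\Big),$$
where the infimum is over all $a\in\mathbb R^E_+$ such that
$$\sum_e a_e\Delta_e(p)b_e=q(p). \tag{3}$$

By (2), the feasible vectors $a$ are the edge weights that would make $p$ stationary. The objective is convex with compact sublevel sets, so a finite infimum is attained.

**Lemma 1** *Let $p\in D$.*

*(a) If $a$ satisfies (3), the edges with $a_e\Delta_e\neq0$ contain a spanning tree.*

*(b) $\kappa^*(p)=\infty$ if and only if $\nabla f(p)=0$. In that case $\kappa^*(p')\to\infty$ as $p'\to p$.*

*(c) $\kappa^*(p)>0$ if and only if each product of the firm is joined by an edge of positive weight to an option with a smaller margin.*

*Proof* (a) Otherwise these edges have a connected component that misses the root. Summing (3) over its products shows that their total share is zero, a contradiction.

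(b) The objective vanishes only at $a=w$, which proves the equivalence. If $\nabla f(p)=0$, apply (a) with $a=w(p)$ to obtain a tree. For $p'$ near $p$, equation (3) can be solved by changing $w(p')$ by $O(\|\nabla f(p')\|)$ on this tree only. The objective then tends to zero.

(c) Necessity follows from the $j$th row of (3) and $q_j>0$. Conversely, following such edges leads from each product to the root. Route $q_j$ along the path from $j$, and let $a_e$ be the total flow through a used edge divided by $|\Delta_e|$. Set $a_e=0$ on the other edges. Then (3) holds and the objective is finite. □

## 3 Local Maximizers of the SAA-Regularized Problem

### 3.1 The SAA-regularized problem

The regularized LCP of [3,14] has a unique solution $(y^\epsilon,\gamma)$, which is continuous in $u$ and is characterized by
$$y^\epsilon_j=\frac{(u_j-\gamma)_+}{\epsilon}\quad(1\le j\le K+J),\qquad \gamma=\frac{(\sum_jy^\epsilon_j-1)_+}{\epsilon}. \tag{4}$$
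For an i.i.d. sample $\xi^1,\dots,\xi^N$ with empirical law $\mu_N$, put
$$\hat q(p)=\frac1N\sum_{i=1}^Ny^\epsilon_{\mathcal K}(\xi^i,p),\qquad f^\epsilon_N(p)=\hat q(p)^T(p-c).$$
Let $\mathcal S_N$ be the set of Clarke stationary points of $f_N^\epsilon$ in $D$, and let $\mathcal L_N\subseteq\mathcal S_N$ be the set of strict local maximizers.

Throughout, $\epsilon=\epsilon_N\to0$, and "w.h.p." means with probability tending to one. Prices carry the maximum norm. Estimates are uniform over $\xi\in\Xi$ and over $p$ in a fixed compact subset of $D$.

Let $\sigma_e$ be the distribution function of the uniform law on $U_e$.

**Lemma 2** *For small $\epsilon$, the map $y^\epsilon_{\mathcal K}(\xi,\cdot)$ is piecewise affine and bounded by $3/2$. Its Jacobians are symmetric, have spectral norm at most $1/\epsilon$, are negative definite on the coordinates with $y^\epsilon_j>0$, and vanish on the others. Let $S=S_{3\epsilon/2}(\xi,p)$.*

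*(a) If $S$ contains no edge, then either $S\cap\mathcal K=\emptyset$ and $y^\epsilon_{\mathcal K}=0$, or $S=\{j\}\subseteq\mathcal K$ and $y^\epsilon_{\mathcal K}=\frac{1+\epsilon u_j}{1+\epsilon^2}\mathbf 1_j$.*

*(b) If $S\subseteq\{j,k\}$ for an edge $e=(j,k)$, then*
$$y^\epsilon_{\mathcal K}=\mathbf 1_k+\sigma_e(Z_e/\epsilon)\,b_e+O(\epsilon).$$
*There are three pieces. The lower and upper breakpoints are $Z_e=0$ and $Z_e=\epsilon$ if $k=0$, and $Z_e=-\epsilon-\epsilon^2u_j$ and $Z_e=\epsilon+\epsilon^2u_k$ otherwise. The Jacobian is $-b_eb_e^T/(\tau_e\epsilon)+O(\epsilon)$ on the middle piece and $O(\epsilon)$ on the outer pieces.*

*Proof* By (4), $0\le\gamma\le\max_{i\ge0}u_i$. Hence $\sum_jy_j^\epsilon\le1+\epsilon\gamma\le3/2$, and so $\gamma\ge\max_iu_i-3\epsilon/2$. It follows that $A=\{j\ge1:u_j>\gamma\}$ lies in $S$, and that $\gamma>0$ unless $0\in S$. As in [3], solving (4) gives
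$$\gamma=0\qquad\text{or}\qquad\gamma=\frac{\sum_{j\in A}u_j-\epsilon}{|A|+\epsilon^2}. \tag{5}$$
The Jacobian of $\epsilon y^\epsilon_A$ with respect to $u_A$ is therefore the identity, or the identity minus the all-ones matrix divided by $|A|+\epsilon^2$. Its eigenvalues lie in $(0,1]$.

Part (a) and the outer pieces in (b) follow from (5) with $|A|\le1$. On the middle piece, $y^\epsilon_j=u_j/\epsilon$ if $k=0$, and otherwise
$$y_j^\epsilon=\frac{Z_e+\epsilon+\epsilon^2u_j}{\epsilon(2+\epsilon^2)},\qquad y_k^\epsilon=\frac{-Z_e+\epsilon+\epsilon^2u_k}{\epsilon(2+\epsilon^2)}.$$
This proves (b). □

Thus $\hat q$ is affine, with Jacobian $-\hat L$, on each of finitely many full-dimensional polyhedra. Call $\hat L$ *active* at $p$ if its polyhedron contains $p$. The Clarke subdifferential is
$$\partial f^\epsilon_N(p)=\operatorname{conv}\{\hat q(p)-\hat L(p-c):\hat L\text{ active at }p\}. \tag{6}$$

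**Remark 1** If $\hat q(p)>0$, every active $\hat L$ is positive definite, so every piece of $f^\epsilon_N$ at $p$ is strictly concave. Then $p$ is a local maximizer exactly when all directional derivatives at $p$ are nonpositive, and in that case it is a strict one.

### 3.2 Local maximizers: preliminaries

Let $B(p,t)=\{\xi:|S_t(\xi,p)|\ge3\}$. We first show that these consumers are rare, and that the others split into disjoint groups that each respond to one price difference.

**Lemma 3** *The following hold for small $t$ and $\rho$.*

*(a) The characteristics of the options in $S_t(\xi,p)$ are affinely independent. Every hyperplane meets $B(p,t)$ in a set of $\mathcal H^{\ell-1}$-measure $O(t)$. Every slab of width $s$ meets it in a set of $\mu$-measure $O(st)$, and $\mu(B(p,t))=O(t^2)$.*

*(b) Fix a centre $p^0$ and define the disjoint sets $W_e=\{\xi:S_{3\rho}(\xi,p^0)=\{j,k\}\}$. For $\|p-p^0\|\le\rho$ and an interval $I\subseteq[-\rho,\rho]$, let $W_e(p,I)=\{\xi\in W_e:Z_e(\xi,p)\in I\}$. This set depends on $p$ only through $b_e^Tp$, is contained in $V_e(p,I)$, and satisfies*
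$$\mu\big(V_e(p,I)\setminus W_e(p,I)\big)=O(\rho|I|),\qquad \mu(W_e(p,I))=\big(w_e(p^0)+O(\rho)\big)|I|. \tag{7}$$

*Proof* (a) The first claim follows from Assumption 1.3 and compactness. Hence $B(p,t)$ is covered by finitely many intersections of two slabs of width $O(t)$ with fixed, linearly independent normals. Any hyperplane is uniformly transversal to one of the two slabs. This gives the first bound, and integration gives the others.

(b) We use the inclusion $S_t(\xi,p)\subseteq S_{t+2\|p-p^0\|}(\xi,p^0)$. If $\xi\in V_e(p,I)$, then $j,k\in S_\rho(\xi,p)$, so $\xi\in W_e\cup B(p^0,3\rho)$. If $\xi\in W_e(p,I)$, then for $i\neq j,k$,
$$u_k(\xi,p)\ge\max\nolimits_lu_l(\xi,p^0)-2\rho>u_i(\xi,p),$$
so $\xi\in V_e(p,I)$. Now (7) follows from (a), (1) and the Lipschitz property of $w_e$. □

Let $\mathcal V$ be the class of Boolean combinations of at most $n_0$ half-spaces with normals of the form $x_j-x_k$. We fix $n_0$ large enough for $\mathcal V$ to contain all sets used below.

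**Lemma 4** *W.h.p., $\sup_{\mathcal V}|\mu_N-\mu|\le N^{-1/3}$. Moreover, there is a constant $C_0$ with the following property. Let $r=r_N\in(0,1]$ satisfy $N\epsilon r^2\ge c_0\log N$ for large $N$, and let $\delta,\eta>0$ satisfy $c_0\delta\log(1+\delta/(4\eta))>C_0$. Then w.h.p.*
$$|\mu_N(V)-\mu(V)|\le\delta\epsilon r\quad\text{for all }V\in\mathcal V\text{ with }\mu(V)\le\eta\epsilon .$$

*Proof* For each normal, cut the space into slabs of mass $1/(n_0N)$. Given $V$, remove or add the slabs containing its defining hyperplanes. This gives sets $V^-\subseteq V\subseteq V^+$ with $\mu(V^+\setminus V^-)\le1/N$, drawn from a family of size polynomial in $N$.

Bennett's inequality [2] implies that a binomial variable with mean at most $m$ deviates from its mean by more than $t$ with probability at most $2\exp(-\frac t2\log(1+t/m))$. Hence, for $s,x\ge1/N$,
$$\Pr\Big(\sup_{V\in\mathcal V,\ \mu(V)\le s}|\mu_N(V)-\mu(V)|>2x\Big)\le N^{C}\exp\Big(-\frac{Nx}2\log\Big(1+\frac x{2s}\Big)\Big).$$
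For the first claim, take $s=1$ and $2x=N^{-1/3}$. For the second, take $s=\eta\epsilon$, $2x=\delta\epsilon r$ and $C_0=4C$, and use $\log(1+rt)\ge r\log(1+t)$. □

The condition on the constants can be met by taking $\eta$ small, $\delta$ large, or $c_0$ large. We will use all three choices. Define the sampled edge weights
$$\hat w_e(p)=\frac{\mu_N(V_e(p,\epsilon U_e))}{\tau_e\epsilon}.$$

**Lemma 5** *W.h.p., $\hat q=q+O(\epsilon+N^{-1/3})$ uniformly. If $r\le1$, $\epsilon=o(r)$ and $\liminf N\epsilon r^2/\log N>0$, then*
$$\hat L=\sum_e\hat w_e(p)b_eb_e^T+o_P(r)$$
*uniformly over $p$ and over the matrices $\hat L$ active at $p$. If $N\epsilon/\log N\to\infty$, then $\hat L=L(p)+o_P(1)$ uniformly.*

*Proof* The set $\{|S_{2\epsilon}|\ge2\}$ has mass $O(\epsilon)$. Outside it, $y^\epsilon_{\mathcal K}$ is within $O(\epsilon)$ of the exact choice. The first claim thus follows from Lemma 4.

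Let $X(p)$ consist of $B(p,2\epsilon)$ and the tastes for which some $Z_e$ is within $C\epsilon^2$ of an endpoint of $\epsilon U_e$, where $C$ bounds the utilities. Then $\mu(X(p))=O(\epsilon^2)$, so $\sup_p\mu_N(X(p))=o_P(\epsilon r)$ by Lemma 4. Each consumer in $X(p)$ contributes $O(1/(N\epsilon))$ to $\hat L$ and to $\hat w_e$. By Lemma 2, every other consumer has Jacobian
$$-\sum_e\frac{1\{\xi\in V_e(p,\epsilon U_e)\}}{\tau_e\epsilon}\,b_eb_e^T+O(\epsilon)$$
near $p$. This proves the second claim. For the last, take $r=1$. By (1) and Lemma 4 with $c_0$ large, $\hat w_e=w_e+o_P(1)$ uniformly. □

In particular, $f^\epsilon_N\to f$ in probability, locally uniformly, for every choice of $\epsilon_N\to0$. The effects below come entirely from the derivatives.

### 3.3 Local maximizers: location

We treat two regimes together. A *scale* consists of a length $h=h_N$, a deviation size $r=r_N$ and a constant $\kappa\in(0,\infty)$, of Poisson type (P) or Gaussian type (G):

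- **(P)** $r=1$ and $Nh\sim\kappa\log N$.
- **(G)** $h=N^{-\beta+o(1)}$ with $1/3<\beta\le1$, $Nh/\log N\to\infty$, $r^2=\dfrac{(3\beta-1)\log N}{2Nh}$, and $\kappa=1$.

In both cases,
$$Nhr^2\sim\kappa\log(r/h)\asymp\log N,\qquad h+N^{-1/3}=o(r). \tag{8}$$
Fix $\bar p\in D$ and deterministic points $p^N\to\bar p$ such that $\nabla f(p^N)/r\to g\in\mathbb R^K$. In Lemmas 6 and 7, $w_e$ and $\Delta_e$ without an argument are evaluated at $\bar p$. Define the conjugate pairs
$$\begin{aligned}
\text{(P)}\quad&\Lambda_e(\lambda)=\tau_ew_e\big(\exp(\lambda/\tau_e)-1-\lambda/\tau_e\big),&&\Lambda_e^*(\zeta)=\tau_ew_eH\big((w_e+\zeta)/w_e\big),\\
\text{(G)}\quad&\Lambda_e(\lambda)=w_e\lambda^2/(2\tau_e),&&\Lambda_e^*(\zeta)=\tau_e\zeta^2/(2w_e).
\end{aligned}$$
If $w_e=0$, then $\Lambda^*_e$ is $0$ at $0$ and infinite elsewhere. With $\Lambda^*(\zeta)=(\Lambda_e^*(\zeta_e))_e$, put
$$\mathcal Z=\{\zeta\in\mathbb R^E:\kappa\operatorname{arb}(\Lambda^*(\zeta))\le1\},\qquad M\zeta=\sum_e\zeta_e\Delta_eb_e .$$
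The set $\mathcal Z$ is convex and compact.

**Lemma 6** *Suppose $h=\epsilon$ and $g\notin M\mathcal Z$. Then for some $\eta>0$, w.h.p. no point of $\mathcal S_N$ lies within $\eta r$ of $p^N$.*

*Proof* Use Lemma 3(b) with centre $p^N$ and $\rho=\eta r$. On the cube $\|p-p^N\|\le\rho$, let $\zeta_e(p)=(\hat w_e(p)-w_e(p^N))/r$. Fix a nonempty $F\subseteq E$, a vector $\lambda\in\mathbb R^F$ and $\delta>0$. We claim that for all small $\eta$, w.h.p.
$$\sum_{e\in F}\lambda_e\zeta_e(p)\le\sum_{e\in F}\Lambda_e(\lambda_e)+\frac{\operatorname{rk}F}\kappa+\delta\quad\text{throughout the cube.} \tag{9}$$

For $p'$ in the cube and on the grid $p^N+\eta\epsilon\mathbb Z^K$, let
$$\tilde\zeta_e(p')=\frac{(\mu_N-\mu)(W_e(p',\epsilon U_e))}{\tau_e\epsilon r}.$$
Each $p$ in the cube is within $\eta\epsilon$ of such a $p'$. The sets $V_e(p,\epsilon U_e)$ and $W_e(p',\epsilon U_e)$ then have a symmetric difference of mass $O(\eta\epsilon)$. By (1) and Lemma 4, taking $\eta$ small makes $|\zeta_e(p)-\tilde\zeta_e(p')|$ uniformly as small as we wish, w.h.p. It therefore suffices to prove (9) for $\tilde\zeta$, with $\delta/2$ in place of $\delta$.

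The sets $W_e$ are disjoint, so their counts are multinomial. With $s_e=r\lambda_e/\tau_e$, equation (7) gives
$$\begin{aligned}
\log\mathbb E\exp\Big(N\epsilon r^2\sum_F\lambda_e\tilde\zeta_e(p')\Big)&\le N\sum_F\mu(W_e(p',\epsilon U_e))\,(\exp(s_e)-1-s_e)\\
&=N\epsilon r^2\Big(\sum_F\Lambda_e(\lambda_e)+O(\eta)+o(1)\Big).
\end{aligned}$$
The vector $(\tilde\zeta_e(p'))_{e\in F}$ depends only on $(b_e^Tp')_{e\in F}$. By (8), the number of values of the latter is
$$O\big((r/\epsilon)^{\operatorname{rk}F}\big)\le\exp\big(N\epsilon r^2(\operatorname{rk}F/\kappa+o(1))\big).$$
Markov's inequality and a union bound prove the claim.

By conjugacy, $\mathcal Z$ is the intersection of all the half-spaces (9). Those with $|F|=1$, $\lambda=\pm1$ and $\delta=1$ already have a compact intersection. Hence every neighbourhood of $\mathcal Z$ contains a finite intersection of them. For small $\eta$, it therefore contains all the vectors $\zeta(p)$ w.h.p.

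By Lemma 5 and (2), every vector in (6) equals
$$r\big(g-M\zeta(p)+O(\eta)+o_P(1)\big).$$
Since $g$ has positive distance from $M\mathcal Z$, w.h.p. none of these vectors is zero when $\eta$ is small. □

**Lemma 7** *Suppose that $h=\epsilon$, or that the scale is of type (P) and $\epsilon=o(h)$. Suppose $g=M\zeta$ with $\kappa\operatorname{arb}(\Lambda^*(\zeta))<1$. Then $\operatorname{dist}(p^N,\mathcal L_N)=o_P(r)$.*

*Proof* We prescribe a local pattern of consumers on each edge and find a price at which all the patterns occur. We then show that they create a local maximum.

*Step 1: the patterns.* Let $a=w+\zeta$ in type (P) and $a=w$ in type (G), where $\nabla f(\bar p)=0$. In both types, $a\ge0$ satisfies (3) at $\bar p$. Let $\chi_e=1\{a_e>0\}$. By Lemma 1(a), the form
$$Q(z)=\sum_e\chi_e\Delta_e^2(b_e^Tz)^2$$
is positive definite. Let $t_e$ be the midpoint of $U_e$ if $h=\epsilon$, and let $t_e=0$ otherwise. For $\delta\in(0,1)$, define
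$$\phi_e(t)=\zeta_e+\delta\chi_e\Delta_e(t-t_e)\quad\text{for }t\in U_e+(-\delta,\delta),$$
and $\phi_e(t)=0$ elsewhere. Uniformly for $|s|\le\delta/2$,
$$\text{the average of $\phi_e$ over }s+(\epsilon/h)U_e\text{ is }\ \zeta_e+\delta\chi_e\Delta_es+o(1). \tag{10}$$
Note that $\phi_e=0$ if $w_e=0$, and that $\tau_e^{-1}\int\Lambda_e^*(\phi_e)\,dt\to\Lambda_e^*(\zeta_e)$ as $\delta\to0$. We can thus fix $\delta$ and numbers $\alpha_e$ so that $w_e+r\phi_e\ge0$ for large $N$ and
$$\alpha_e>\frac\kappa{\tau_e}\int\Lambda_e^*(\phi_e)\,dt,\qquad\operatorname{arb}(\alpha)<1. \tag{11}$$

*Step 2: the probability of one pattern.* Extend the sample to an infinite i.i.d. sequence. Let $N'$ be an independent Poisson variable with mean $N-N^{2/3}$. Then $N-2N^{2/3}\le N'\le N$ w.h.p., and the first $N'$ tastes form a Poisson process.

Use Lemma 3(b) with centre $p^N$ and $\rho=r/\log N$. Put $G=\lfloor\rho/(4h)\rfloor$, so that $Nhr^2\sim\kappa\log G$. For $\nu\in\{1,\dots,G\}^K$, let $p(\nu)=p^N+4h\nu$. The *block* $W_e(p(\nu),(-2h,2h))$ depends only on the pair $(e,b_e^T\nu)$, and different pairs give disjoint blocks.

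Call a block *good* if, for every interval $I\subseteq(-2,2)$, the number of Poisson points in $W_e(p(\nu),hI)$ differs from
$$Nh\int_I\big(w_e(p^N)+r\phi_e(t)\big)dt$$
by at most $\theta_NNhr$. Here $\theta_N\to0$ is chosen as follows.

Tilt the intensity on the block by the factor $1+r\phi_e(Z_e/h)/w_e$, with no tilt if $w_e=0$. By (7) and (8), the tilted mean counts differ from the displayed targets by $o(Nhr)$, uniformly. By Kolmogorov's maximal inequality, the largest fluctuation over $I$ is $O_P(\sqrt{Nh})=o_P(Nhr)$. So if $\theta_N\to0$ slowly enough, each block is good with tilted probability $1-o(1)$, uniformly over blocks.

The relative entropy of the tilted process is the integral of $H$ of the tilting factor against the original intensity. It equals
$$\mathrm{KL}=Nhr^2\Big(\tau_e^{-1}\int\Lambda^*_e(\phi_e)\,dt+o(1)\Big).$$
An event of tilted probability $P'$ has original probability at least $\exp(-(\mathrm{KL}+\log2)/P')$. By (11), a block of edge $e$ is therefore good with probability at least $G^{-\alpha_e}$ for large $N$. Using independent coins, discard some good blocks so that each block is *retained* with probability exactly $G^{-\alpha_e}$.

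*Step 3: all patterns at one price.* We use the second moment argument familiar from small subgraph counts [8]. Let $Y$ count the $\nu$ whose blocks are all retained, and write $\alpha(F)=\sum_{e\in F}\alpha_e$. Then $\mathbb EY=G^{K-\alpha(E)}$.

Two indices $\nu,\nu'$ share the blocks of the edges in $F=\{e:b_e^T\nu=b_e^T\nu'\}$. Both are counted with probability $G^{-2\alpha(E)+\alpha(F)}$, and at most $G^{2K-\operatorname{rk}F}$ pairs give this $F$. By (11),
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\sum_{F\ne\emptyset}G^{\alpha(F)-\operatorname{rk}F}\to0 .$$
Hence $Y>0$ w.h.p. Let $\hat p=p(\nu)$ for the first index counted by $Y$, and let $\hat p=p^N$ if $Y=0$.

*Step 4: the profit near $\hat p$.* Call a sampled consumer *irregular* if $|Z_e(\xi,\hat p)|<2h$ for some $e$, and either its index exceeds $N'$ or its taste lies in $B(p^N,3\rho)$. The point $\hat p$ depends only on the coins and the Poisson points in $\bigcup_eW_e$. It is thus independent of the Poisson points in $B(p^N,3\rho)$ and of the tastes after index $N'$. By Lemma 3(a) and Markov's inequality, the number of irregular consumers is
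$$O_P(N\rho h+N^{2/3}h)=o_P(Nhr).$$

Let $\|z\|\le\delta/4$. If $S_{3\epsilon/2}(\xi,\hat p+hz)$ contains an edge $e$, then $|Z_e(\xi,\hat p)|<2h$, and $S_{3\rho}(\xi,p^N)$ also contains $e$. Such a consumer is irregular or is a Poisson point in the block of $e$ at $\hat p$. By Lemma 2(a), the demand of every other consumer changes by $O(\epsilon h)$ between $\hat p$ and $\hat p+hz$.

For a consumer in the block of $e$, put $t=Z_e(\xi,\hat p)/h$ and $s=b_e^Tz$. By Lemma 2(b), the change in demand is $d_s(t)b_e+O(\epsilon)$, where
$$d_s(t)=\sigma_e\big((t-s)h/\epsilon\big)-\sigma_e(th/\epsilon)=-\frac h{\tau_e\epsilon}\int_0^s1\{t\in s'+(\epsilon/h)U_e\}\,ds'.$$
The function $d_s$ is supported in $(-2,2)$ and has total variation at most $2$. Since the block is good, summation by parts shows that the sum of $d_s$ over its Poisson points is
$$Nh\int d_s(t)\big(w_e(p^N)+r\phi_e(t)\big)dt+o(Nhr).$$
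A good block has $O(Nh)$ points, and $\epsilon=o(r)$. Using (10), we obtain, uniformly in $z$,
$$\hat q(\hat p+hz)-\hat q(\hat p)=-h\sum_e\Big[(w_e(p^N)+r\zeta_e)\,b_e^Tz+\frac{r\delta}2\chi_e\Delta_e(b_e^Tz)^2\Big]b_e+o_P(hr).$$
Also $\hat p=p^N+o(r)$, and $\hat q(\hat p+hz)=q(p^N)+o_P(r)$ by Lemma 5. Therefore
$$\begin{aligned}
f_N^\epsilon(\hat p+hz)-f_N^\epsilon(\hat p)&=h\,\hat q(\hat p+hz)^Tz+\big(\hat q(\hat p+hz)-\hat q(\hat p)\big)^T(\hat p-c)\\
&=hr\Big((g-M\zeta)^Tz-\frac\delta2Q(z)+o_P(1)\Big).
\end{aligned}$$
The linear term vanishes and $Q$ is positive definite. So w.h.p. the maximum over $\|z\|\le\delta/4$ is attained in the interior. By Remark 1, it is a strict local maximum. □

We can now locate the local maximizers.

**Theorem 1** *Suppose Assumption 1 holds, $\epsilon\to0$, and $N\epsilon/\log N\to\kappa\in[0,\infty]$.*

*(i) If $p\in D$ and $\kappa<\kappa^*(p)$, then $\operatorname{dist}(p,\mathcal L_N)\to0$ in probability.*

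*(ii) If $D_0\subset D$ is compact and $\kappa>\kappa^*(p)$ for all $p\in D_0$, then $\mathcal S_N\cap D_0=\emptyset$ w.h.p.*

*Proof* Let $0<\kappa<\infty$. Use type (P) with $h=\epsilon$, $p^N=p$ and $g=\nabla f(p)$. Under the substitution $a=w+\zeta$, the equation $g=M\zeta$ becomes (3). Part (i) is then Lemma 7. Part (ii) follows from Lemma 6 and a finite cover of $D_0$.

If $\kappa=0$, only (i) needs proof. Choose $\kappa'\in(0,\kappa^*(p))$ and apply Lemma 7 with $h=\kappa'\log N/N$. If $\kappa=\infty$, only (ii) needs proof. By Lemma 1(b), $\nabla f$ does not vanish on $D_0$. By Lemma 5 and (6), $\partial f^\epsilon_N\to\{\nabla f\}$ in probability, uniformly on $D_0$. □

**Corollary 1** *Suppose Assumption 1 holds and $\epsilon\to0$.*

*(i) If $N\epsilon/\log N\to\infty$, every compact subset of $D$ that contains no stationary point of $f$ is w.h.p. disjoint from $\mathcal S_N$.*

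*(ii) If $\liminf N\epsilon/\log N<\infty$ and $f$ has an isolated stationary point in $D$, the conclusion of (i) fails, even for $\mathcal L_N$.*

*(iii) If $N\epsilon=o(\log N)$, then $\operatorname{dist}(p,\mathcal L_N)\to0$ in probability for every $p$ satisfying the condition of Lemma 1(c).*

*Proof* Parts (i) and (iii) follow from Theorem 1 and Lemma 1. For (ii), pass to a subsequence on which $N\epsilon/\log N\to\kappa<\infty$. By Lemma 1(b), some nonstationary $p$ near the isolated stationary point has $\kappa^*(p)>\kappa$. Apply Theorem 1(i) along the subsequence, and take a small closed ball around $p$. □

When $N\epsilon/\log N\to\infty$, the local maximizers concentrate near the stationary points of $f$. The next theorem gives the rate and the shape.

**Theorem 2** *Suppose Assumption 1 holds. Let $\nabla f(p^*)=0$ with $p^*\in D$, and suppose $\nabla^2f(p^*)$ exists and is nonsingular. Let $\epsilon=N^{-\beta+o(1)}$ with $1/3<\beta\le1$ and $N\epsilon/\log N\to\infty$, and put*
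$$r_N=\sqrt{\frac{(3\beta-1)\log N}{2N\epsilon}}.$$
*For every sufficiently small closed ball $O$ centred at $p^*$, both $((\mathcal L_N\cap O)-p^*)/r_N$ and $((\mathcal S_N\cap O)-p^*)/r_N$ converge in probability, in the Hausdorff distance, to the convex body*
$$\mathcal C=\nabla^2f(p^*)^{-1}\Big\{\sum_e z_e\sqrt{2w_e/\tau_e}\;\Delta_eb_e\ :\ \sum_{e\in F}z_e^2\le\operatorname{rk}F\ \ \forall F\subseteq E\Big\},$$
*where $w_e$ and $\Delta_e$ are evaluated at $p^*$.*

*Proof* Use type (G) with $h=\epsilon$ and $\bar p=p^*$. Then $r=r_N$ and $\mathcal C=\nabla^2f(p^*)^{-1}M\mathcal Z$. This set has interior points by Lemma 1(a).

By (1) and Lemma 4 with $\delta$ large, $\hat w_e=w_e+O(r)$ on $O$ w.h.p. Lemma 5 then gives $\|\nabla f(p)\|=O(r)$ for $p\in\mathcal S_N\cap O$. Since the Hessian is nonsingular, there is a constant $C$ such that w.h.p. all these points lie within $Cr$ of $p^*$.

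For $v\in\mathbb R^K$, take $p^N=p^*+rv$, so that $g=\nabla^2f(p^*)v$. For each $\delta>0$, Lemma 6 and a finite cover exclude rescaled stationary points from $\{v:\|v\|\le C,\ \operatorname{dist}(v,\mathcal C)\ge\delta\}$. Lemma 7 applies to every $v\in\bigcup_{0\le t<1}t\,\mathcal C$, and this union contains a finite $\delta$-net of $\mathcal C$. The result follows because $\mathcal L_N\subseteq\mathcal S_N$. □

Theorem 2 places no sign condition on the Hessian. Nondegenerate saddle points and local minimizers of the true profit are therefore also surrounded by strict local maximizers of $f^\epsilon_N$.

### 3.4 Local maximizers: number

We now let the marginal costs vary and write $\mathcal L_N(c)$. Suppose that $L$ is nonsingular on $D$. By (2), the unique cost vector that makes $p$ stationary is $c(p)=p-L(p)^{-1}q(p)$. Define
$$\Delta_e^\circ(p)=b_e^T(p-c(p)),\qquad \tilde L(p)=\sum_e\frac{w_e(p)\,|\Delta_e^\circ(p)|}{\tau_e}\,b_eb_e^T .$$
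The determinant of $K$ vectors $b_e$ is $\pm1$ if their edges form a spanning tree, and $0$ otherwise. By the Cauchy–Binet formula and Lemma 1(a),
$$\det\tilde L=\sum_{T\text{ spanning tree}}\ \prod_{e\in T}\frac{w_e|\Delta^\circ_e|}{\tau_e}>0. \tag{12}$$
The following count is in the spirit of the Kac–Rice formula (see [7] for kernel estimators). Here almost all the maximizers lie at kinks.

**Theorem 3** *Suppose Assumption 1 holds, $L$ is nonsingular on $D$, $\epsilon\to0$ and $N\epsilon/\log N\to\infty$. For every continuous $\psi$ with compact support in $D\times\mathbb R^K$,*
$$\epsilon^K\int_{\mathbb R^K}\sum_{p\in\mathcal L_N(c)}\psi(p,c)\,dc\ \longrightarrow\ \int_D\psi(p,c(p))\,\frac{\det\tilde L(p)}{\det L(p)}\,dp\quad\text{in probability.} \tag{13}$$

*Proof* By a partition of unity, we may assume that $\psi$ vanishes unless $p$ lies in the interior of a closed cube $D_0\subset D$. Neither $\hat q$ nor $\hat L$ depends on $c$. By Lemma 5, we may work on an event of probability tending to one on which $\hat q=q+o(1)$ and $\hat L=L+o(1)$ uniformly. The *contribution* of a set of prices means its contribution to the integral on the left of (13), without the factor $\epsilon^K$.

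*Step 1: an arrangement of hyperplanes.* By (4) and (5), $y^\epsilon(\xi,\cdot)$ is affine near $p$ unless
$$u_k=0\ \ (k\ge1)\qquad\text{or}\qquad\sum_{j\in A}(u_j-u_k)=\epsilon+\epsilon^2u_k \tag{14}$$
holds for some option $k$ and some nonempty $A\not\ni k$ with $A\cup\{k\}\subseteq S_{2\epsilon}(\xi,p)$. By Lemma 3(a), we need only the equations whose options have affinely independent characteristics. In these, the coefficient vector of $\xi$ is bounded away from zero.

Equations that do not involve $p$ fail almost surely. The others give $O(1)$ hyperplanes in price space per consumer, with deterministic normals and atomless offsets. Almost surely, hyperplanes of distinct consumers through a common point have independent normals. In particular, at most $K$ consumers have a hyperplane through any given point.

*Step 2: only vertices matter.* Let $\Phi$ be a relatively open face of dimension $d$ of the arrangement, restricted to the interior of $D_0$. Let $\hat L$ belong to an adjacent cell. By strict concavity, $\Phi$ contains at most one local maximizer for each $c$.

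At such a point $p$, the vector $v=\hat q(p)-\hat L(p-c)$ is orthogonal to $\Phi$. The vectors in (6) differ by $O(1/(N\epsilon))$, because at most $K$ consumers have a kink at $p$ and $c$ is bounded. Hence $v=O(1/(N\epsilon))$. Moreover,
$$c=p-\hat L^{-1}(\hat q(p)-v) \tag{15}$$
is an affine function of $(p,v)$ with bounded coefficients. So $\Phi$ contributes $O(\operatorname{vol}_d(\Phi)(N\epsilon)^{d-K})$.

The faces of dimension $d$ lie in $O(N^{K-d})$ affine subspaces of dimension $d$. Together they contribute $O(\epsilon^{d-K})$, which is negligible for $d\ge1$. There are $O(N^K)$ vertices, and each contributes $O((N\epsilon)^{-K})$. We may therefore also ignore any $o_P(N^K)$ vertices.

*Step 3: typical vertices.* Only $O(N^{K-1})$ vertices lie on two hyperplanes of one consumer. Every other vertex lies on exactly $K$ hyperplanes, which belong to $K$ distinct consumers.

Fix $K$ consumers and one equation (14) for each, with independent normals, and let $p$ be the solution. Apply Fubini's theorem to each taste, and change variables from the $K$ offsets to $p$. The Jacobian is bounded. Thus the probability that $p\in D_0$ and one of these consumers lies in $B(p,2\epsilon)$ is at most
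$$C\int_{D_0}\sup_{\text{hyperplanes }\Pi}\mathcal H^{\ell-1}(\Pi\cap B(p,2\epsilon))\,dp=O(\epsilon), \tag{16}$$
by Lemma 3(a). We ignore these $O_P(\epsilon N^K)$ vertices.

If one of the $K$ consumers has affine $y^\epsilon_{\mathcal K}$ near $p$, then $f^\epsilon_N$ is smooth near $p$ along the line cut out by the other hyperplanes. Local maximality then confines $c$ to a hyperplane, so the vertex contributes nothing.

At each remaining vertex, the $i$th consumer has $S_{2\epsilon}$ equal to an edge $e_i$ and lies on a breakpoint of Lemma 2(b). Put $s_i=1$ for the upper breakpoint and $s_i=-1$ for the lower one. The corresponding hyperplane has a normal $n_i=b_{e_i}+O(\epsilon^2)$.

*Step 4: the contribution of a typical vertex.* The jump of the Jacobian across the $i$th hyperplane is symmetric and annihilates the directions in that hyperplane. It is therefore a multiple of $n_in_i^T$. By Lemma 2(b), for small $z$,
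$$\hat q(p+z)=\hat q(p)-\hat Lz-\sum_is_i\omega_i(n_i^Tz)_+\,n_i,\qquad\omega_i=\frac{1+o(1)}{N\epsilon\tau_{e_i}},$$
where $\hat L$ belongs to the cell on which all $n_i^Tz<0$. Write $\hat q(p)-\hat L(p-c)=\sum_i\theta_in_i$. The derivative of $f^\epsilon_N$ at $p$ in direction $z$ is
$$\sum_i\Big(\theta_i\,n_i^Tz-s_i\omega_i\,n_i^T(p-c)\,(n_i^Tz)_+\Big).$$
By Remark 1, $p\in\mathcal L_N(c)$ if and only if
$$0\le\theta_i\le s_i\omega_i\,n_i^T(p-c),\qquad i=1,\dots,K.$$
For bounded $c$, these inequalities force $\theta=O(1/(N\epsilon))$. On that range, (15) gives $c=c(p)+o(1)$. The affine map $\theta\mapsto c$ has absolute determinant $|\det(n_1,\dots,n_K)|/\det\hat L$. Hence the vertex contributes
$$(N\epsilon)^{-K}\Big(\psi(p,c(p))\frac{|\det(b_{e_1},\dots,b_{e_K})|}{\det L(p)}\prod_i\frac{(s_i\Delta^\circ_{e_i}(p))_+}{\tau_{e_i}}+o(1)\Big), \tag{17}$$
uniformly over vertices. The main term vanishes unless the edges form a spanning tree.

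*Step 5: summing over vertices.* Fix a spanning tree $T=\{e_1,\dots,e_K\}$ and signs $s_i$. Let $\Psi(p)$ be the main term inside the parentheses in (17). For tastes $(\xi_1,\dots,\xi_K)$, let $p^\epsilon$ solve the corresponding breakpoint equations.

Up to $o_P(1)$, the sum of $N^{-K}\Psi$ over the vertices of this type is a U-statistic with the bounded kernel
$$\Psi(p^\epsilon)\prod_i1\{S_{2\epsilon}(\xi_i,p^\epsilon)=e_i\}.$$
Its variance is $O(1/N)$. As $\epsilon\to0$, $p^\epsilon$ tends to the solution $p^0$ of $Z_{e_i}(\xi_i,p)=0$, $i=1,\dots,K$. By the argument for (16), the event that $p^0\in D_0$ and some $\xi_i$ has a triple tie at $p^0$ is null. Outside this event, the kernel tends to $\Psi(p^0)\prod_i1\{e_i\subseteq S_0(\xi_i,p^0)\}$.

By dominated convergence, Fubini's theorem and $|\det(b_{e_1},\dots,b_{e_K})|=1$, the mean tends to
$$\int\Psi(p)\prod_{e\in T}w_e(p)\,dp.$$
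Summing over the signs replaces $(s_i\Delta^\circ_{e_i})_+$ by $|\Delta^\circ_{e_i}|$. Summing over $T$ and using (12) gives (13). □

**Remark 2** Since $\nabla f(p)=L(p)(c-c(p))$, we have $\nabla^2f=-L\nabla c$ at any stationary point where $c(\cdot)$ is differentiable. If $\det\nabla c\ne0$ almost everywhere, the area formula turns the limit in (13) into
$$\int\sum_{p\in D:\,\nabla f(p)=0}\psi(p,c)\frac{\det\tilde L(p)}{|\det\nabla^2f(p)|}\,dc .$$
Thus, on average over costs, each true stationary point splits into about $\epsilon^{-K}\det\tilde L/|\det\nabla^2f|$ strict local maximizers, whatever its index. This holds however slowly $\epsilon$ decreases with $N$.

## 4 Examples

**Example 1 (one product)** Let $K=1$, $J=0$ and $x_1=1$, and let $\xi$ be uniform on $[0,1]$. For $c=0$ and $D=(0,1)$,
$$\kappa^*(p)=1/H\big((1-p)/p\big).$$
The true profit $p(1-p)$ is strictly concave. Nevertheless, if $N\epsilon\sim\log N$, strict local maximizers accumulate at every price between $1/(1+\mathrm e)\approx0.269$ and $1$, and at no price in $(0,1/(1+\mathrm e))$. If $N\epsilon/\log N\to\infty$, their number for $|c|<1$ is $(1-c)/(4\epsilon)$ to leading order, in the averaged sense of Theorem 3.

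**Example 2 (the effect of a cycle)** Let $K=2$ and $J=0$, let $x_1,x_2$ be the unit vectors, and let $\xi$ be uniform on $[0,1]^2$. On $D=(0,1)^2$,
$$w_{10}=p_2,\qquad w_{20}=p_1,\qquad w_{12}=1-\max(p_1,p_2).$$
The substitution graph is a triangle, so the constraints in Theorem 2 are
$$|z_e|\le1,\qquad z_{10}^2+z_{20}^2+z_{12}^2\le2.$$
Consider a nondegenerate stationary point with unequal margins. Treating the three edges separately would predict a hexagon, the image of the cube $|z_e|\le1$. The true limit $\mathcal C$ is strictly smaller and touches each side of this hexagon only at its midpoint.

**Example 3 (a test problem of [14])** Take Example 3 of [14], with the utilities divided by the price coefficient. Assumption 1 holds on $D=(19/3,13)$. Only the edge to product 2 has positive weight, and
$$q=\frac{(13-p)^2}{32(p-3)},\qquad w=\frac{(13-p)(p+7)}{32(p-3)^2},\qquad\frac1{\kappa^*(p)}=2wH\Big(\frac q{(p-5)w}\Big).$$

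| $p$ | optimum, $\approx6.70$ | $8$ | $9$ | $10$ |
|---|---|---|---|---|
| $f(p)$ | $0.570$ | $0.469$ | $0.333$ | $0.201$ |
| $\kappa^*(p)$ | $\infty$ | $45.2$ | $35.0$ | $37.7$ |

The largest value of $N\epsilon/\log N$ used for this problem in [14] is about $10.9$. If that ratio is maintained as $N$ grows, local maximizers of the normalized problem accumulate at prices that lose more than 60% of the optimal profit. This is an asymptotic statement, and it does not predict which maximizer a given solver returns.

## 5 Conclusion

Under Assumption 1, the SAA-regularized profit converges locally uniformly in probability for every schedule $\epsilon_N\to0$, but the location of its local maximizers depends on $N\epsilon/\log N$. If this ratio has a finite limit, they accumulate on the region where the threshold $\kappa^*$ exceeds that limit. If the ratio diverges, they approach the stationary points of the true profit. When the demand Jacobian is nonsingular, their cost-averaged number then still grows like $\epsilon^{-K}$.

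Theorem 1 does not decide the boundary case $\kappa=\kappa^*(p)$, and Theorem 3 does not give the count for a single fixed cost vector. These questions remain open, as do extensions to nonlinear utilities and to tastes with atoms or unbounded support.
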